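# Probe-DBSCAN: Exact Clustering of Well-Spread Data in Linear Time in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Ma, Liu and Liu compute exact DBSCAN in fixed dimension $d$ in $O(\kappa n+\eta)$ expected time. They bound $\kappa$ by $O((1+\epsilon/\tau)^d)$, where $\tau$ is a gap between the radius $\epsilon$ and certain distances in the data. This gap can be arbitrarily small even for evenly spaced points. We give an exact algorithm that needs no gap. It locates the closest pair between two grids from a lattice of probes on a hyperplane between them. Two grids with $m$ points of spacing $\sigma$ are merged in expected time $O(m+\min\{(\epsilon/\sigma)^{d-1},(\epsilon/\tau)^{(d-1)/2}\})$. For constant $MinPts$, exact DBSCAN therefore takes $O(n)$ expected time, uniformly in $\epsilon$, on evenly spaced or random data of intrinsic dimension at least $d-1$. For dense point sets and bounded densities, we also compute the cluster hierarchy for all radii, and the exact Euclidean minimum spanning tree, in $O(n)$ expected time.

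## 1 Introduction

Density-based clustering groups points according to where they accumulate and leaves isolated points unassigned. Its standard formulation is DBSCAN [2], with a radius $\epsilon$ and a threshold $MinPts$. Grid-based algorithms carry out all of DBSCAN in linear time except for the merging step. This step asks whether two neighboring grids contain core points within distance $\epsilon$.

Three kinds of guarantee are known for this question. Worst-case bounds are superlinear and approach $n^2$ as $d$ grows. Gap-based bounds, including that of GriT-DBSCAN by Huang et al. [1], require the relevant distances to stay away from $\epsilon$. Distribution-based bounds concern special inputs, such as uniform samples of a cube. Some assumption is to be expected, because exact DBSCAN for $d\ge5$ is at least as hard as Hopcroft's problem [3].

We show that it suffices for the data not to be too concentrated. Our contributions are the following.

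- We prove that approximate nearest neighbors of $O(K^{d-1})$ probes locate both ends of the *exact* closest pair to within $O(\epsilon/K)$. We find these neighbors in linear expected time.
- We improve the main theorem of [1] to
$$O\Big(MinPts\cdot n+\sum\min\{(\epsilon/\sigma_{ij})^{d-1},\ (\epsilon/\tau_{ij})^{(d-1)/2}\}\Big),$$
where the sum is over pairs of neighboring grids (Theorem 4). The data-dependent term no longer multiplies $n$, and it stays bounded as the gap tends to zero.
- We deduce linear expected time, for every $\epsilon$ and every fixed $d$, on evenly spaced or independent samples of sets of dimension at least $d-1$ (Theorem 5).
- For full-dimensional data, we handle all radii at once in linear expected time (Theorem 6 and Corollary 1).

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 develops and analyzes the algorithm. Section 5 extends it to all radii, and Section 6 concludes.

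## 2 Related work

### 2.1 Worst-case Algorithms

In the plane, exact DBSCAN takes $O(n\log n)$ time [4]. Gan and Tao [3] reduce merging to the bichromatic closest pair problem, which takes $O(n^{2-2/(\lceil d/2\rceil+1)})$ expected time for $d\ge3$ [6], [7]. Cheng, Mo and Ding [5] recently obtained $O(n\operatorname{polylog}n)$ for $d=3$. Like us, they restrict the candidate pairs by means of a plane between the two sets. None of these bounds is linear.

### 2.2 Gap-based Algorithms

GriT-DBSCAN [1] prunes the two sets in rounds, and its bound on the number of rounds depends on a gap. An approximation algorithm also answers correctly once its error is below the gap. Arya and Chan [8] and Chan [9] approximate closest pairs through discrete Voronoi diagrams and envelopes on a lattice, and our probes follow this idea. For relative error $\rho$ and any $\alpha>0$, Arya, da Fonseca and Mount [10] approximate the closest pair in $O(n/\rho^{d/4+\alpha})$ expected time. They preprocess polytope membership queries in $O(n\log(1/\rho)+\rho^{-(d-1)/2-\alpha})$ time. All these bounds diverge as the gap closes.

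### 2.3 Distribution-based Algorithms

Voronoi diagrams and Euclidean minimum spanning trees can be found in linear expected time for uniform samples of a ball or cube [12], [13]. A point set is *dense* if its largest distance is $O(n^{1/d})$ times its smallest. Erickson [14] computes the minimum spanning tree of a dense set in $\mathbb R^3$ in $O(n\log n)$ expected time.

We know of no published linear bound, valid in every fixed dimension, for dense sets or arbitrary bounded densities. Such data may have large empty regions, which is the situation of interest in clustering.

## 3 Preliminaries

The dimension $d\ge2$ is fixed, and hidden constants depend only on $d$ unless stated otherwise.

| Notation | Description |
|---|---|
| $P$ | A set of $n$ distinct points in $\mathbb R^d$ |
| $k$ | $d-1$ |
| $I$, $Z_K$ | The cube $[-1,1]^k$, and $KI\cap\mathbb Z^k$ |
| $MinDist$ | The least distance between two sets |
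| $M^\circ$ | The polar of a convex body $M$ |

### 3.1 DBSCAN

A point is a *core point* if at least $MinPts$ points of $P$, itself included, lie within distance $\epsilon$ of it. Join two core points when their distance is at most $\epsilon$. A *cluster* consists of a connected component of this graph and the non-core points within distance $\epsilon$ of that component. The remaining points are noise.

### 3.2 GriT-DBSCAN

Space is divided into cubes of side $\epsilon/\sqrt d$, called *grids*. Two grids are *neighbors* if their distance is at most $\epsilon$. Let $s_i,s_j$ be the sets of core points of two neighbors. Their *gap* is
$$\tau_{ij}=\min\{dist(p,s_j)-\epsilon:\ p\in s_i,\ dist(p,s_j)>\epsilon\}.$$
Their *spacing* $\sigma_{ij}$ is the least distance between two points of $s_i$ or two points of $s_j$. An empty minimum is $\infty$.

The FastMerging procedure of [1] uses $\kappa_{ij}=O((1+\epsilon/\tau_{ij})^d)$ rounds, each of time $O(|s_i|+|s_j|)$. For constant $MinPts$, Theorem 4 of [1] gives total expected time $O(\kappa n+\eta)$. Here $\kappa=\max\kappa_{ij}$, and $\eta$ is the largest grid index.

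### 3.3 Model and Tools

We use the real RAM with square roots, random bits, the floor function and hashing of integers in constant expected time. Apart from locating input points in grids, we take floors only of polynomially bounded numbers. We need three known facts.

**(F1)** Let $Z,Z'\subset\mathbb R^k$ be product sets with $O(K)$ sorted values per coordinate, and let $F:Z\to\mathbb R$. Maximizers $z\in Z$ of $\langle x,z\rangle-F(z)$ can be found for all $x\in Z'$ in total time $O(K^k)$ [15].

**(F2)** Let $\|\cdot\|^2$ be a positive definite rational quadratic form on $\mathbb R^j$, where $j\le k$, and put $\theta=2^{k^2}$. In time polynomial in its bit length, one can find a basis $b_1,\dots,b_j$ of $\mathbb Z^j$ such that $|y_i|\,\|b_i\|\le\theta\|\sum_l y_lb_l\|$ for all $i$ and $y\in\mathbb R^j$. An LLL-reduced basis has this property [16].

**(F3)** A convex body in $\mathbb R^j$ contains an ellipsoid whose concentric $j$-fold dilate contains the body. Hence $\operatorname{vol}M\cdot\operatorname{vol}M^\circ=\Theta(1)$ for symmetric $M$. A convex body $D\subset\mathbb R^k$ contains a translate of $(D-D)/(k+1)$, since $-D\subseteq kD$ when its centroid is the origin [17].

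## 4 The proposed algorithm

We first dispose of the grids with few points. We then construct a table of approximate nearest neighbors on a lattice, and use it to merge two grids exactly.

### 4.1 Constructing the Grids

Fix an origin and hash the points into grids. Each grid has $O(1)$ neighbors. Call a grid *full* if it has at least $MinPts$ points. All points of a full grid are core points.

For each grid that is not full, compare its points with all points in it and in its neighbors. This takes $O(MinPts\cdot n)$ time in total. It identifies the remaining core points, settles every merge involving such a grid, and finds the neighborhood of every non-core point. Only merges of two full grids remain.

### 4.2 Indexing the Points

#### 4.2.1 Envelope Table

Let $K$ be a power of two. Let $S$ be a finite nonempty family of affine functions $\ell(z)=\langle x_\ell,z\rangle-c_\ell$ with slopes $x_\ell\in KI$, and put $f=\max_{\ell\in S}\ell$.

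**Definition 1.** A *$C$-table* assigns to each $z\in Z_K$ a function $\ell_z\in S$ such that $F(z):=\ell_z(z)\ge f(z)-C$. Its *conjugate* is
$$u(x)=\max_{z\in Z_K}\big(\langle x,z\rangle-F(z)\big).$$
The *slack* of $z$ at $x$ is $u(x)-\langle x,z\rangle+F(z)\ge0$.

A point of slack zero at $x$ is a subgradient of the convex function $u$ at $x$. We will build a 1-table by querying cruder tables. Through Lemma 5, a $C$-table is given, where $C\ge1$ is a constant.

#### 4.2.2 Table Queries

A single query is answered by a variant of Lenstra's method [18].

**Lemma 1.** Suppose we know $x$ and an integer box $Y\subseteq KI$ of side $O(W)$, with $W\ge2$, that contains a point of slack zero at $x$. Then a point of slack at most $C$ can be found in $O(\log^{O(1)}W)$ time.

*Proof.* Keep a convex set $U$, initially $Y$. To *test* an integer point $z\in Y$, record it and intersect $U$ with $\{y:\langle x-x_{\ell_z},y-z\rangle>0\}$. Testing a point outside $Y$ does nothing. In both cases $z\notin U$ afterwards. If the test removes an integer point $y$, then
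$$\langle x,y\rangle-F(y)\le\langle x,y\rangle-\ell_z(y)+C\le\langle x,z\rangle-F(z)+C.$$
Once $U$ contains no integer point, the best recorded point therefore has slack at most $C$.

We show how to remove from $U$ all points of a lattice box $\{o+\sum_{i\le j}y_iv_i: y_i\in\mathbb Z,\ |y_i|\le n_i\}$. We start with a box covering $Y\cap\mathbb Z^k$. Put $\gamma=(10k\theta)^{-k}/4$. If $j=0$, test $o$. If some $n_i\le k/\gamma$, split the box into $O(1)$ boxes of dimension $j-1$ and recurse.

Otherwise use the coordinates $\xi_i=y_i/n_i$. Test $O(1)$ points of the box such that every point of $[-1,1]^j$ is within $\gamma$ of one of them. Let $U'$ be the part of this cube that satisfies the constraints of $Y$ and of these tests. If $U'$ is empty, we are done.

The convex set $U'$ contains no closed ball of radius $\gamma$, so its width is at most $2k\gamma$ by (F3). In a fixed finite rational $\gamma$-net for the unit sphere, there is thus a vector $a$ such that $\langle a,\xi\rangle$ varies by at most $4k\gamma$ on $U'$. Linear programs of constant size find $a$ and a point $y^0$ of $U'$.

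Define $\|y\|^2=|\xi|^2+\langle a,\xi\rangle^2/\gamma^2$. Then $\|y-y^0\|\le5k$ on $U'$. Take the basis from (F2) and round $y^0$ in this basis. The surviving points of the old box lie in the lattice box with this center, this basis, and half-lengths $n_i'=\lceil5k\theta/\|b_i\|\rceil+1$. We continue with that box.

Hadamard's inequality gives $\prod\|b_i\|\ge1/(2\gamma\prod n_i)$. Unless the new box is split at once, we have $n'_i\le10k\theta/\|b_i\|$ for all $i$, and so $\prod n_i'\le\frac12\prod n_i$. Since $\|b_i\|\ge1/\max_l n_l$, the largest half-length grows by at most a constant factor per round. Thus each box is split after $O(\log W)$ rounds, and all half-lengths stay $W^{O(1)}$. The recursion has constant depth and branching. ∎

To answer many queries together, we use an analogue for functions of the Macbeath regions in [10]. Put
$$\Delta(x,e)=u(x+e)+u(x-e)-2u(x),\qquad M_h(x)=\{e\in I:\Delta(x,e)\le h\}.$$
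These sets are symmetric convex bodies, and $M_h(x)\subseteq M_{th}(x)\subseteq tM_h(x)$ for $t\ge1$. Part (c) below is an analogue of the volume-sensitive bound of [11], and likewise rests on polarity.

**Lemma 2.**

(a) If $y-x\in\frac18M_h(x)$, then $\frac14M_h(x)\subseteq M_h(y)\subseteq4M_h(x)$.

(b) Let $y-x\in\frac12M_h(x)$. If $z_0$ has slack zero at $x$ and $z$ has slack at most $h$ at $y$, then $|\langle e,z-z_0\rangle|\le4h$ for all $e\in M_h(x)$.

(c) $\int_{(K+2)I}(\operatorname{vol}M_1(x))^{-2}\,dx=O(K^k)$.

*Proof.* Let $z_0$ have slack zero at $x$, and put $g(e)=u(x+e)-u(x)-\langle z_0,e\rangle$. Since $g\ge0$ and $g(e)+g(-e)=\Delta(x,e)$, we have $0\le g\le h$ on $M_h(x)$.

If $y-x$ and $e$ lie in $\frac12M_h(x)$, then $\Delta(y,e)\le2h$, so $e/2\in M_h(y)$. This gives the first inclusion in (a). Under the hypothesis of (a), it also gives $x-y\in\frac12M_h(y)$, and exchanging $x$ and $y$ proves the second inclusion.

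For (b), take $e\in\frac12M_h(x)$. From $u(y+e)\ge u(y)-h+\langle e,z\rangle$ we get
$$\langle e,z-z_0\rangle\le h+g(y-x+e)-g(y-x)\le2h.$$

For (c), let $v(x)=u(x)+|x|^2/2$, and define the convex bodies
$$D(x)=\{y: v(x')\ge v(x)+\langle y,x'-x\rangle-1\text{ for all }x'\},\qquad X(y)=\{x:y\in D(x)\}.$$
Fix $x\in(K+2)I$. Taking $x'-x$ to be a signed coordinate vector shows that $D(x)\subseteq(2K+4)I$. Put $M=\{e:\Delta(x,e)+|e|^2\le1\}\subseteq M_1(x)$.

Let $e$ be a boundary point of $M$, and let $y_0$ be a subgradient of $v$ at $x$. The nonnegative convex function $q(t)=v(x+te)-v(x)-t\langle y_0,e\rangle$ satisfies $q(0)=0$ and $q(1)+q(-1)=1$. Replacing $e$ by $-e$ if necessary, assume $q(1)\ge1/2$. Then $q(t)\ge t/2-1$ for all real $t$. By the Hahn–Banach theorem, the corresponding affine minorant of $v$ on this line extends to $\mathbb R^k$. Its gradient $y_1$ lies in $D(x)$ and satisfies $\langle y_1-y_0,e\rangle=1/2$.

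Hence $D(x)-D(x)\supseteq\frac12M^\circ$. By (F3), $D(x)$ contains a set $\bar y+2\alpha M^\circ$, where $\alpha=1/(4k+4)$.

Take $y\in\bar y+\alpha M^\circ$, $w\in\alpha M^\circ$ and $x'\in X(y)$. Adding the inequalities for $y+w\in D(x)$ and $y\in D(x')$ gives $\langle w,x'-x\rangle\le2$. Thus $X(y)\subseteq x+(2/\alpha)M$. By (F3), these points $y$ fill a volume $\Omega(1/\operatorname{vol}M)$, so
$$(\operatorname{vol}M_1(x))^{-2}=O\Big(\int_{D(x)}\frac{dy}{\operatorname{vol}X(y)}\Big).$$
Integrate over $x$ and exchange the two integrals. Each $y\in(2K+4)I$ contributes at most 1. ∎

We hash these bodies by rounding their shapes. A *frame* is a matrix $B=U\operatorname{diag}(2^{a_1},\dots,2^{a_k})$, where the $a_i$ are integers and $U$ is an upper triangular integer matrix with unit diagonal. It *$\Lambda$-fits* a body $M$ if $\Lambda^{-1}I\subseteq BM\subseteq\Lambda I$.

**Lemma 3.** Every invertible matrix $A$ can be rounded to a frame $B$ such that $BA^{-1}$ and its inverse have norm $O(1)$. For fixed $\Lambda$, only $O(1)$ frames $\Lambda$-fit a given body.

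*Proof.* Multiply $A$ on the left by an orthogonal matrix to make it upper triangular with positive diagonal. Scale each row by a factor in $[1,2)$ to make its diagonal entry a power of two. Then, for $j=2,\dots,k$ and $i<j$, add to row $i$ a multiple in $[0,1)$ of row $j$, making entry $(i,j)$ an integer multiple of entry $(j,j)$. These operations and their inverses have bounded norm.

If $B$ and $B'$ fit the same body, then $B'B^{-1}=U'\operatorname{diag}(2^{a_i'-a_i})U^{-1}$ and its inverse are bounded. The diagonal shows that $|a_i'-a_i|=O(1)$. The entries are therefore bounded rationals with bounded denominators, which leaves $O(1)$ possibilities. ∎

**Lemma 4.** In expected time $O(m+K^k)$, any $m$ points of $KI$ can be partitioned into groups $G$, with lists $L_G\subseteq Z_K$, such that:

1. $L_G$ contains every $z$ that has slack at most $C$ at some point of $G$;
2. $|\langle x-x',z-z'\rangle|\le1$ for all $x,x'\in G$ and $z,z'\in L_G$;
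3. $\sum_G|L_G|=O(K^k)$.

*Proof.* **Unit cubes.** By (F1), compute $u(a)$ and a point $z_a$ of slack zero for every integer point $a\in(K+3)I$. For $a\in Z_K$, put
$$W_a=2+\sum_{e\in\{-3,3\}^k}\Delta(a,e),\qquad V_a=\int_{a+I}\frac{dy}{\operatorname{vol}M_1(y)}.$$
For each $e$, the set $Z_K$ splits into $O(K^{k-1})$ progressions with difference $e$. Along each of them, $\sum\Delta(a,e)$ telescopes to $O(K)$. Thus $\sum W_a=O(K^k)$. Lemma 2(c) and the Cauchy–Schwarz inequality give $\sum V_a^2=O(K^k)$, and hence
$$\sum_aV_a\sqrt{W_a}=O(K^k).\tag{1}$$

Assign each input point to a nearest $a\in Z_K$, and consider the $m_a$ points assigned to $a$. On $a+3I$, the function $u(y)-u(a)-\langle z_a,y-a\rangle$ takes values in $[0,W_a]$. This has two consequences. First, $M_{2W_a}(x)=I$ for every assigned point $x$. Second, subgradients at points of $a+2I$ lie in $z_a+W_aI$. Lemma 1 therefore evaluates $u$ there, from below and within $C$, in time polylogarithmic in $W_a$.

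**Buckets.** Let $\Lambda$ be a constant, fixed below. Suppose that $h\ge1$ and that each assigned point $x$ carries a frame $B$ that $\Lambda$-fits $M_h(x)$. For $t\ge8\Lambda$, hash the points by the key $(B,\lfloor tBx\rfloor)$. The *tile* of a bucket with a member $x$ is $T=\{y:\lfloor tBy\rfloor=\lfloor tBx\rfloor\}$. It satisfies
$$T\subseteq x+t^{-1}B^{-1}I\subseteq x+(\Lambda/t)M_h(x)\subseteq a+I.\tag{2}$$
By Lemma 2(a), $B$ $4\Lambda$-fits $M_h(y)$ for every $y\in T$, so $\operatorname{vol}T=\Theta(t^{-k}\operatorname{vol}M_h(y))$. By Lemma 3, each $y$ lies in $O(1)$ tiles. Integrating $1/\operatorname{vol}M_h(y)$ over the tiles shows that there are $O(t^kV_a)$ buckets.

**Refinement.** Put $J=4(k+k^2)$ and $b=\lceil W_a^{1/J}\rceil$. Start with $h=2Cb^J$ and identity frames. We perform $J$ rounds, each replacing $h$ by $h'=h/b$.

In a round, form buckets with $t=8\Lambda b$. For each bucket, choose a member $x$, with frame $B$, and write $M=M_{h'}(x)$. Note that $t^{-1}B^{-1}I\subseteq\frac18M$.

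Enumerate the $O(b^k)$ vectors $e$ of the lattice $t^{-1}B^{-1}\mathbb Z^k$ in $\Lambda B^{-1}I$. For those in $I$, estimate $\Delta(x,e)$ within $2C\le h'$, and keep $e$ if the estimate is at most $2h'$. The kept set $E$ lies in $3M$ and contains every lattice vector of $M$. Each point of $\frac12M$ lies in a lattice cell whose vertices are in $M$, so $\frac12M\subseteq\operatorname{conv}E$.

By exhaustive search, choose a matrix $A$ with columns in $E$ and largest absolute determinant. Cramer's rule gives $\frac12M\subseteq AI\subseteq3kM$. Rounding $A^{-1}$ by Lemma 3 yields a frame that $\Lambda_0$-fits $M$, where $\Lambda_0$ depends only on $k$. The rounding takes $O(\log W_a)$ time, because $I/W_a\subseteq M\subseteq I$.

Fix $\Lambda=4\Lambda_0$. By (2) and Lemma 2(a), the new frame $\Lambda$-fits $M_{h'}(y)$ for every member $y$ of the bucket, and we give it to all members. The round costs
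$$O\big(m_a+V_ab^{k+k^2}\log^{O(1)}W_a\big)=O\big(m_a+V_a\sqrt{W_a}\big).$$
By (1), all rounds for all $a$ cost $O(m+K^k)$.

**Lists.** Now $h=2C$. The groups are the buckets for the constant $t=16k\Lambda h$. Choose a member $x$ of a group $G$, with frame $B$, and find $z_x$ of slack at most $C$ at $x$ by Lemma 1. These calls are also covered by (1). Put
$$\Pi=z_x+8\Lambda hB^{\mathsf T}I,\qquad L_G=\Pi\cap Z_K.$$
If $z$ has slack at most $C$ at a member of $G$, two applications of Lemma 2(b) give $|\langle e,z-z_x\rangle|\le8h$ on $M_h(x)\supseteq\Lambda^{-1}B^{-1}I$. Thus $z\in\Pi$, which proves property 1. Property 2 follows from (2) and the choice of $t$.

Since $B^{-1}I\subseteq\Lambda I$, the set $\Pi$ contains a concentric cube of side $\Omega(1)$. It therefore meets $O(\det B)$ unit lattice cubes, and a graph search through these cubes lists $L_G$ in $O(\det B)$ time. For the tile $T$ of $G$, we have $\det B=O(\int_T(\operatorname{vol}M_1(y))^{-2}dy)$. The tiles have bounded overlap, so Lemma 2(c) proves property 3 and the time bound. ∎

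**Lemma 5.** Given a $C$-table, we can:

(a) find a point of slack at most 1 for each of $m$ points of $KI$, in expected time $O(m+K^k)$;

(b) compute a 1-table in expected time $O(|S|+K^k)$.

*Proof.* For (a), apply Lemma 4. In each group, choose a member $x_G$ and scan $L_G$ for a point $z_G$ of slack zero at $x_G$. If $z$ has slack zero at another member $x$, then the slack of $z_G$ at $x$ is at most $\langle x-x_G,z-z_G\rangle\le1$.

For (b), group the functions by applying Lemma 4 to their slopes. In each group, fix $z_G\in L_G$ and choose the function $\ell_G$ that is largest at $z_G$. Offer $\ell_G$ to every point of $L_G$, and let each point keep its best offer.

Suppose that $\ell(z)=f(z)$, with $\ell$ in group $G$. Since $\ell-C\le F\le f$ on $Z_K$, we have $u(x_\ell)\le c_\ell+C$ and $\langle x_\ell,z\rangle-F(z)\ge c_\ell$. Hence $z\in L_G$, and
$$\ell(z)-\ell_G(z)\le\langle x_\ell-x_{\ell_G},z-z_G\rangle\le1.\qquad∎$$

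#### 4.2.3 Construction and Complexity Analysis

Algorithm 1 recurses on a sample and then on its violators, as in [19]. The quadratic term in line 2 is the counterpart of the nearest neighbor construction of kernels in [20].

**Algorithm 1: BuildTable$(S,K)$**

1. If $K\le2$, evaluate all functions on $Z_K$ and return the exact table.
2. Let $S'$ consist of the functions $\ell'(w)=(\ell(8w)-|x_\ell|^2/2)/64$ for $\ell\in S$.
3. Form $S_1$ from one fixed member of $S'$ and each other member independently with probability $1/2$. Call BuildTable$(S_1,K/4)$, and let $F_1$ denote the values of this table.
4. By Lemma 5(a), find for each $\ell'\in S'$ a point $w$ that maximizes $\ell'-F_1$ within 1. Put $\ell'$ in $S_2$ if $\ell'(w)>F_1(w)+1$.
5. If $S_2\ne\emptyset$, call BuildTable$(S_2,K/4)$. For each $w\in Z_{K/4}$, let $\ell'_w$ be the best entry found.
6. For each $z\in Z_K$, use (F1) to maximize $64\ell'_w(w)-|z-8w|^2/2$ over $w$. Assign to $z$ the corresponding member of $S$.
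7. Apply Lemma 5(b) with $C=128+8k$.

**Theorem 1.** Algorithm 1 always returns a 1-table, and its expected time is $O(|S|+K^k)$.

*Proof.* We use induction on $K$. The slopes of $S'$ lie in $(K/8)I$, so the recursive calls are valid. Functions outside $S_2$ are at most $F_1+2$ on $Z_{K/4}$. Line 5 therefore produces a 2-table for $S'$.

Expanding the squares gives
$$64\ell'(w)-|z-8w|^2/2=\ell(z)-|x_\ell+z-8w|^2/2.$$
Let $\ell(z)=f(z)$. Since $x_\ell+z\in2KI$, some $w\in Z_{K/4}$ satisfies $|x_\ell+z-8w|^2/2\le8k$. The maximum in line 6 is thus at least $f(z)-8k-128$. By the same identity, the assigned function has at least this value at $z$. So line 7 receives a $C$-table.

Each member of $S_2$ exceeds all of $S_1$ at some $w\in Z_{K/4}$. For fixed $w$, the $i$th largest function does so with probability at most $2^{-i}$. Hence $\mathbb E|S_2|\le|Z_{K/4}|\le K^k$. Also $\mathbb E|S_1|\le m/2+1$, where $m=|S|$.

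Let the nonrecursive expected work be at most $c(m+K^k)$, and assume the bound $2cm+c'K^k$ for the recursive calls. The expected total is at most
$$c(m+K^k)+2c(m/2+1+K^k)+2c'(K/4)^k.$$
This is at most $2cm+c'K^k$ when $c'\ge10c$. ∎

### 4.3 Merging Two Grids

#### 4.3.1 Motivation

An approximate distance cannot settle a merge when it is very close to $\epsilon$. We use instead the *positions* of the approximate nearest neighbors.

Call nonempty sets $R,R'$ *separated* if they lie in two cubes of a cubical lattice of side $\lambda$ whose index vectors differ by between $2$ and $2d+3$ in the maximum norm. After a similarity that depends only on the cubes,
$$R\subset I\times[\beta,1],\qquad R'\subset I\times[-1,-\beta],\qquad\beta=1/(2d+4).$$
Put $r=MinDist(R,R')$. A path from $R$ to $R'$ of length almost $r$ is almost straight, so its second part nearly determines its first. This is in the spirit of Minty's parametrization of monotone sets [21].

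**Lemma 6.** Let $z\in I\times\{0\}$, $q\in R'$ and $t>0$. The points $p\in R$ with $|p-z|+|z-q|\le r+t$ form a set of diameter $O(\sqrt t+t)$.

*Proof.* Write $p-z=ae$ and $z-q=be_0$, with unit vectors $e,e_0$ and $\beta\le a,b\le2\sqrt d$. Then $r\le a+b\le r+t$, and
$$r^2\le|p-q|^2=(a+b)^2-ab|e-e_0|^2.$$
Hence $|e-e_0|^2\le2t(a+b)/(ab)\le4t/\beta$. So $p$ lies within $a|e-e_0|+t$ of $z+(r-b)e_0$, a point that does not depend on $p$. ∎

#### 4.3.2 Probe Merging Algorithm

The *probes* at resolution $K$ are the points $(\zeta/K,0)$ with $\zeta\in Z_K$. The following statement is in the original units, and $c$ is a sufficiently large constant.

For a probe $z$, take its nearest point in $R$, breaking ties by index. Let $N_z$ count the points of $R$ within $c\lambda/K$ of that point. Define $N_z'$ in the same way for $R'$.

**Theorem 2.** For separated sets with $m$ points in total, we can compute in expected time $O(m+K^k)$:

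1. a point $p\in R$ and a number $D$ with $r\le dist(p,R')\le D\le r+c\lambda/K^2$;
2. a *plan*, that is, an implicit list of pairs that contains an exact closest pair, together with its length $\omega\le\sum_zN_zN_z'$.

The plan can be scanned in $O(K^k+\omega)$ expected time.

*Proof.* We work in the normalized coordinates. Let $\bar p$ consist of the first $k$ coordinates of $p$. For $z=(\zeta/K,0)$,
$$\langle K\bar p,\zeta\rangle-K^2|p|^2/2=K^2(|z|^2-|p-z|^2)/2.$$
Theorem 1 therefore gives every probe a point $p_z\in R$ with $|p_z-z|\le dist(z,R)+1/(\beta K^2)$. Obtain $q_z\in R'$ likewise. Put $D_z=|p_z-z|+|z-q_z|\ge r$ and $D=\min_zD_z$.

Let $(p^*,q^*)$ be a closest pair. Its segment crosses $I\times\{0\}$ at a point $z^*$, and some probe $z$ satisfies $|z-z^*|^2\le k/(4K^2)$. Expand $|p^*-z|$ and $|q^*-z|$ around $z^*$, using $\sqrt{a^2+b}\le a+b/(2a)$. The linear terms cancel, leaving
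$$|p^*-z|+|z-q^*|\le r+k/(4\beta K^2).$$
Thus $D_z\le r+t$, where $t=(k/4+2)/(\beta K^2)$. This proves item 1, with $p$ taken from a probe that attains $D$.

Call a probe *active* if $D_z\le D+t$. The probe just considered is active. Lemma 6, applied with $q=q^*$, gives $|p^*-p_z|\le c_1/K$ for a constant $c_1$. Symmetrically, $|q^*-q_z|\le c_1/K$.

Hash both sets into cubes of side $1/K$. Let $R_z$ consist of the points of $R$ in the $O(1)$ cubes within distance $c_1/K$ of $p_z$, and define $R_z'$ from $q_z$. The plan lists $R_z\times R'_z$ for every active probe. It contains $(p^*,q^*)$, and its length is computed from the numbers of points in the cubes.

Finally, let $z$ be any active probe. Then $D_z\le r+2t$. Lemma 6 with $q=q_z$ shows that $p_z$ is within $O(1/K)$ of the exact nearest point to $z$ in $R$. Hence $|R_z|\le N_z$, and similarly $|R'_z|\le N'_z$. ∎

**Algorithm 2: ProbeMerging$(s_i,s_j)$**

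1. Split each grid into $2^d$ equal subcubes. If a nonempty subcube of one grid touches a nonempty subcube of the other, return yes. Otherwise all such pairs are separated.
2. Put $m=|s_i|+|s_j|$, and let $K$ be the least power of two with $K^k\ge m$. Store $s_i\times s_j$ implicitly as the current plan.
3. Apply Theorem 2 to all pairs of nonempty subcubes. Let $(p,D)$ be the output with least $D$.
4. If $dist(p,s_j)\le\epsilon$, return yes. If $D>\epsilon+c\epsilon/K^2$, return no.
5. Concatenate the new plans. If the result is shorter than the current plan, make it the current plan.
6. If the current plan has length at most $K^k$, scan it and return whether it contains a pair within distance $\epsilon$. Otherwise double $K$ and go to line 3.

#### 4.3.3 Complexity Analysis

Let $\Gamma(K)$ be the sum of $N_zN'_z$ over all probes of all separated subcube pairs. It does not depend on the algorithm's random choices.

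**Theorem 3.** Algorithm 2 correctly decides whether $MinDist(s_i,s_j)\le\epsilon$. Its expected time satisfies each of the following bounds:

(a) $O(m^2)$;

(b) $O(K^k+\Gamma(K))$, for every power of two $K$ with $K^k\ge m$;

(c) $O(m+(\epsilon/\sigma_{ij})^k)$;

(d) $O(m+(\epsilon/\tau_{ij})^{k/2})$.

*Proof.* Points in touching subcubes are within distance $\epsilon$, so line 1 is correct. The other answers are correct by Theorem 2.

An iteration at resolution $K$ has expected cost $O(K^k)$. These bounds grow geometrically, so it suffices to bound the last resolution. The initial plan gives (a). After the iteration at $K$, the current plan has length at most $\Gamma(K)$, which gives (b).

If $K\ge\epsilon/\sigma_{ij}$, packing gives $N_z,N'_z=O(1)$. Thus (b) implies (c).

For (d), suppose that $c\epsilon/K^2<\tau_{ij}$. If the answer is no, then $D\ge\epsilon+\tau_{ij}$, and line 4 returns no. If the answer is yes, then $dist(p,s_j)\le D<\epsilon+\tau_{ij}$. The definition of the gap forces $dist(p,s_j)\le\epsilon$, and line 4 returns yes. ∎

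### 4.4 Overall Algorithm

Probe-DBSCAN performs the steps of Section 4.1 and runs Algorithm 2 on each pair of neighboring full grids. It then computes the connected components of the resulting graph on grids with core points. Last, it attaches each non-core point to the clusters of its core neighbors.

**Theorem 4.** On every input, Probe-DBSCAN returns the exact DBSCAN clustering. Its expected time is
$$O\Big(MinPts\cdot n+\sum_{\{i,j\}}\min\big\{(\epsilon/\sigma_{ij})^{d-1},\ (\epsilon/\tau_{ij})^{(d-1)/2}\big\}\Big),$$
where the sum is over pairs of neighboring full grids.

*Proof.* Core points in one grid are within distance $\epsilon$ of each other. By Section 4.1 and Theorem 3, two grids are joined exactly when they contain core points within distance $\epsilon$. The components are therefore those of Section 3.1, and the non-core points are attached as defined there.

Each grid has $O(1)$ neighbors, so the sizes $m$ sum to $O(n)$. Parts (c) and (d) of Theorem 3 give the bound. ∎

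**Theorem 5.** Let $d-1\le\delta\le d$. Let $\Sigma\subset\mathbb R^d$ have diameter at most 1, and suppose that $\psi t^{-\delta}$ balls of radius $t$ suffice to cover it, for every $t\in(0,1]$. Assume that $P\subset\Sigma$ and that one of the following holds:

(a) the points are at least $(\phi n)^{-1/\delta}$ apart;

(b) the points are independent, and for every $t>0$ each falls in any given ball of radius $t$ with probability at most $\phi t^\delta$.

Then, for every $\epsilon>0$, Probe-DBSCAN takes expected time $O((MinPts+\phi\psi)n)$. In case (b), the expectation includes the choice of $P$.

*Proof.* If $\epsilon>1$, all gaps are infinite and Theorem 4 applies. Otherwise put $\nu=\phi n\epsilon^\delta$. There are $O(\psi\epsilon^{-\delta})$ pairs of neighboring grids that meet $\Sigma$. It suffices to bound the expected cost of each by $O(\mathbb Em+\nu)$, where $m$ counts the points in the two grids.

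In case (a), $(\epsilon/\sigma_{ij})^k\le\nu^{k/\delta}\le1+\nu$. Theorem 3(c) gives the claim, since $m\ge1$ whenever a merge is run.

In case (b), $m$ is a sum of independent indicators with $\mathbb Em\le2\nu$. If $\nu\le1$, then $\mathbb Em^2=O(\nu)$, and we use Theorem 3(a).

Let $\nu>1$. Chernoff's bound gives $\Pr(m\ge t)\le2^{-t}$ for $t\ge12\nu$. By Theorem 3(a), the event $m>12\nu$ contributes $O(1)$. Outside this event, apply Theorem 3(b) with the least power of two $K$ such that $K^k\ge12\nu$. It remains to prove that $\mathbb E\Gamma(K)=O(K^k)$.

Fix a pair of subcubes and one of its probes $z$. These do not depend on the data. Put $t=c\epsilon/K$, and let $Y$ be the point of the first subcube nearest to $z$. Let $E_i$ be the event that $Y$ exists and that the $i$th data point differs from $Y$ but lies within distance $t$ of it.

For a set $J$ of one or two indices, let $Y_J$ be the nearest point after the points indexed by $J$ are deleted. It is independent of the deleted points, and it equals $Y$ on $\bigcap_{i\in J}E_i$. Hence this intersection has probability at most $(\phi t^\delta)^{|J|}$.

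Put $\chi=n\phi t^\delta=c^\delta\nu/K^\delta$. Since $\delta\ge k$, we have $\chi=O(1)$. From $N_z\le1+\sum_i\mathbf 1_{E_i}$ we obtain
$$\mathbb EN_z^2\le1+3\chi+\chi^2=O(1).$$
The same holds for $N_z'$, so $\mathbb E[N_zN'_z]=O(1)$. Summing over the $O(K^k)$ probes completes the proof. ∎

**Remark 1.** With $\delta=d$, Theorem 5 covers all dense sets and all bounded densities of bounded support. The densities need not be equal, continuous or bounded below. With $\delta=d-1$, it covers bounded densities on compact smooth hypersurfaces, such as surface samples in $\mathbb R^3$. Two parts of the support may lie at distance exactly $\epsilon$.

**Remark 2.** Running Algorithm 2 and FastMerging in alternation adds $\kappa_{ij}(|s_i|+|s_j|)$ to the minimum in Theorem 4. On the same grids, the combined algorithm is therefore never asymptotically slower than the bound of [1].

## 5 Clustering for all radii

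In this section, $MinPts\le n$ is a constant. Let $core(p)$ be the least radius at which $p$ is a core point. The hierarchy of core clusters is encoded by a minimum spanning tree for the weights $\max\{core(p),core(q),|p-q|\}$ [22]. For $MinPts=1$, this is the Euclidean minimum spanning tree.

We use the standard reduction to closest pairs of separated cells [6], [23]. As in [4], only pairs that span a nearly empty ball matter. The additional ingredient is that, by Theorem 2, the cost of a cell grows with its surface area rather than its volume.

**Theorem 6.** Let $N$ be a power of two. Divide a cube containing $P$ into $N^d$ equal *base cubes* $Q$, with $n_Q$ points each, and put
$$\Phi=N^d+\sum_Qn_Q^{2d+1}.$$
In expected time $O(\Phi)$, we can construct a graph $H$ on $P$ whose edges of length at most $\epsilon$ determine the exact DBSCAN clustering, for every $\epsilon$. The spanning tree above can be computed within the same bound.

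*Proof.* Scale the base cubes to side 1. A *cell* of level $j$ is a dyadic cube of side $2^j$. Two cells of one level are *near* if their index vectors differ by at most $d$ in the maximum norm. They are *paired* if they are not near but their parents are.

Any two points lie in near base cubes or in paired cells. A cell has $O(1)$ partners. Paired cells are separated, and their distance is at least $d2^j$, which exceeds their diameter.

**Exposed cubes.** Call a nonempty base cube $Q$ *$j$-exposed* if, for some signed coordinate vector $e$, fewer than $MinPts$ of the cubes $Q+te$ with integer $2d\le t\le2^{j-3}$ are nonempty. The *skin* of a level-$j$ cell consists of the points in its $j$-exposed cubes.

Among $2^{j-3}$ consecutive cubes in direction $e$, at most $2d+MinPts$ are exposed in that direction. A level-$j$ cell thus contains $O(2^{jk})$ exposed cubes.

In $O(N^d)$ time, store for every base cube a pointer to the next nonempty cube in each direction. Exposure can then be tested in constant time. Filtering the list from the previous level finds the exposed cubes of all levels in time $\sum_jO(N^d2^{-j})=O(N^d)$.

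Call a pair $p,q$ *light* if the open ball with diameter $pq$ contains fewer than $MinPts$ points. We claim that both ends of a light pair in paired cells belong to the skins.

Let $\rho=|p-q|\ge d2^j$, and choose $e$ with $\langle q-p,e\rangle\ge\rho/\sqrt d$. Let $Q$ contain $p$. For $y\in Q+te$ with $2d\le t\le2^{j-3}$,
$$|y-p|^2<4t^2\le\frac{\rho t}{2\sqrt d}\le\langle y-p,q-p\rangle.$$
So $y$ lies in the ball, and $Q$ is $j$-exposed. The same argument applies to $q$.

**Construction.** The graph $H$ has three kinds of edges:

1. all pairs of points in near base cubes;
2. all pairs between the skins of paired cells, if one of the cells has fewer than $MinPts$ points;
3. one closest pair between the skins of any other paired cells, if both skins are nonempty.

The first kind costs $O(\sum n_Q^2)$. Let $\mu_A$ be the largest $n_Q$ in a level-$j$ cell $A$. Its skin has $O(2^{jk}\mu_A)$ points. For paired cells $A,A'$, Theorem 2 with $K=2^j$ has $N_z=O(\mu_A)$ and $N_z'=O(\mu_{A'})$. Thus the edges of the second or third kind cost $O(2^{jk}(\mu_A^2+\mu_{A'}^2))$ for this pair.

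Level $j$ has $N^d2^{-jd}$ cells. Hölder's inequality gives
$$2^{jk}\sum_A\mu_A^2\le2^{j(d-1)}\big(N^d2^{-jd}\big)^{\frac{2d-1}{2d+1}}\Big(\sum_Qn_Q^{2d+1}\Big)^{\frac2{2d+1}}\le2^{-j/(2d+1)}\Phi.$$
The sum over all levels is $O(\Phi)$.

**Correctness.** Suppose that fewer than $MinPts$ points are strictly closer to $p$ than $q$ is. Then the pair is light. If it lies in paired cells, the cell of $p$ has fewer than $MinPts$ points. In either case $pq\in H$. Hence $H$ determines $core(p)$ and the entire neighborhood of each non-core point.

Now fix $\epsilon$. We show, by induction on $|p-q|$, that core points $p,q$ with $|p-q|\le\epsilon$ are connected in $H$ through core points and edges of length at most $\epsilon$.

If the pair is not light, the ball with diameter $pq$ contains at least $MinPts$ points. Any of them is a core point and is closer than $|p-q|$ to both $p$ and $q$, so induction applies.

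If the pair is light but is not an edge, it lies in the skins of two paired cells, each with at least $MinPts$ points. All points of both cells are core points. The edge $p'q'$ of the third kind has length at most $|p-q|$, while $|p-p'|$ and $|q-q'|$ are smaller than $|p-q|$. Induction applies again.

Thus $H$ determines the clustering. It also has the same components as the complete weighted graph at every weight threshold. A minimum spanning tree of $H$ is therefore the required tree, and it is found in expected time linear in the size of $H$ [19]. ∎

**Corollary 1.** The DBSCAN hierarchy and the exact Euclidean minimum spanning tree can be computed in $O(n)$ expected time for every dense set. The same holds for independent points in $[0,1]^d$ whose densities have $L^{2d+1}$ norm $O(1)$, and in particular for bounded densities.

*Proof.* Let $N$ be the least power of two with $N^d\ge n$. For a dense set, use a bounding cube whose side is comparable to the diameter. Then $n_Q=O(1)$ and $\Phi=O(n)$.

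For random points, use the unit cube. Put $a=2d+1$, let $\bar f$ be the average density, and let $\lambda_Q=\mathbb En_Q=n\int_Q\bar f$. Independence gives $\mathbb En_Q^a=O(\lambda_Q+\lambda_Q^a)$. Hölder's inequality gives $\lambda_Q^a\le n\int_Q\bar f^a$. Hence $\mathbb E\Phi=O(n)$. ∎

## 6 Conclusions

Exact DBSCAN does not need a distance gap to run in linear time. Approximate nearest neighbors of probes confine the exact closest pair to small neighborhoods, and these contain few points when the data are well spread. This gives linear expected time in every fixed dimension for the data of Theorem 5, and for all radii together for the data of Corollary 1.

The results are theoretical. The constants grow rapidly with $d$, and we have run no experiments. We do not improve the worst-case exponents for unrestricted inputs, and we leave open whether the threshold $d-1$ in Theorem 5 can be lowered.
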